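# Minimax Regret for Linear Q\*/V\*: Variance-Adaptive and Horizon-Free Bounds without a Transition Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp regret bounds for reinforcement learning with linear features rest on variance estimates, which are usually obtained from linear transitions or Bellman completeness. We show that realizability of the optimal values is enough. We assume only that $Q^*$ and $V^*$ are linear in $d$ known features and that the total reward of an episode is at most one. Transitions are otherwise arbitrary, and initial states are adversarial. For $K$ episodes of $H$ steps, we obtain regret $\tilde O\big(d\sum_{h}\sqrt{\sum_{k}\sigma_{k,h}^2}+d^2H^2\big)$, where $\sigma_{k,h}^2$ is the unknown one-step variance of the optimal value. This is at most $\tilde O(d\sqrt{HK}+d^2H^2)$, whose leading term is minimax optimal. For time-homogeneous transitions we obtain $\tilde O(d^{1+o(1)}\sqrt K)$, against a lower bound of $\Omega(d\sqrt K)$. Both results use a new confidence ellipsoid for regression with covariates that are correlated with the noise. The ellipsoid takes the learner's own optimistic parameter as an instrumental variable.

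## 1 Introduction

Variance determines how hard a sequential decision problem is. In a bandit, low noise permits low regret. In a Markov decision process (MDP), the one-step variances along an episode add up to a constant on average, and this fact is behind the optimal dependence on the horizon.

Kim, Yang and Jun [1], building on Zhang et al. [2], exploit both effects with linear features. For linear bandits with unknown variances they prove regret $\tilde O(d^{1.5}\sqrt{\sum_k\sigma_k^2}+d^2)$. For linear mixture MDPs they prove the horizon-free bound $\tilde O(d\sqrt K+d^2)$. They attribute the better power of $d$ in the second result to the transition model: it makes the variance a known function of the parameter, whereas the variance in a bandit has no structure.

This suggests asking whether an MDP can be learned at the optimal rate when its transitions and variances have no structure either. The basic setting for this question is the linear $Q^*/V^*$ model of Du et al. [3], which assumes only that the two optimal value functions are linear. Linearity of $Q^*$ alone does not allow polynomial sample complexity [4].

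The model poses two difficulties. First, the features of the next state appear as covariates in the Bellman equation. They are correlated with the noise, so least squares is biased. Second, the conditional mean of $(V^*)^2$ is an arbitrary function, so variances cannot be learned by regression.

We overcome both difficulties and prove the following bounds.

| Transitions | Upper bound | Lower bound (Proposition 1) |
|---|---|---|
| time-inhomogeneous | $\tilde O(d\sqrt{HK}+d^2H^2)$ (Theorem 1) | $\Omega(d\sqrt{HK})$ |
| time-homogeneous | $\tilde O(d^{1+o(1)}\sqrt K)$ (Theorem 2) | $\Omega(d\sqrt K)$ |

The first row determines the minimax regret of the linear $Q^*/V^*$ model, up to logarithms, for $K\ge d^2H^3$. It follows from a stronger bound that adapts to the variance at every step. The second row shows that a homogeneous problem costs at most $d^{o(1)}$ times as much as a linear bandit, again up to logarithms.

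Our main tool is a count lemma in the spirit of [1], applied to the cross-moment between the parameters played and the covariates observed. Section 3 develops it and proves Theorem 1. Section 4 proves Theorem 2.

**Related work.** Du et al. [3] learn an $\epsilon$-optimal policy in the linear $Q^*/V^*$ model from $\tilde O(d^3\mathrm{poly}(H)/\epsilon^2)$ episodes. Chen et al. [5] state a bound of $\tilde O(d^2H^2/\epsilon^2)$, which corresponds to regret $dH\sqrt K$. Liu, Wei and Zimmert [6] obtain $\sqrt K$ regret through a decision-estimation coefficient. We know of no published regret bound for this model with a leading term better than $dH\sqrt K$.

Optimal rates are known in neighboring models. For linear bandits, Zhao et al. [7] improved the bound of [1] to $\tilde O(d\sqrt{\sum_k\sigma_k^2}+d)$. For linear mixture MDPs, Zhou and Gu [8] attain $\tilde O(d\sqrt K+d^2)$ efficiently. For inhomogeneous linear MDPs, the leading term $d\sqrt{HK}$ is attained in [9, 10], and variance-aware bounds are given in [11]. For homogeneous linear MDPs, Zhang et al. [12] prove $\tilde O(d^{5.5}\sqrt K+d^{6.5})$. These MDP models restrict the transitions and are incomparable with ours.

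We use several existing ideas. Optimism over globally consistent hypotheses is used in [3]. Instrumental variables for Bellman equations go back to LSTD [13], where the instrument is the current feature vector. Bounding the error of a variance estimate by the regret itself follows Azar et al. [14]. Lemma 5 and the dyadic blocks of Section 4 come from [12].

## 2 Problem Definition

**Notations.** Let $[n]=\{1,\dots,n\}$. For $W\succ0$, let $\langle u,v\rangle_W=u^\top Wv$. We write $\|\cdot\|_W$ for the induced norm on vectors and for the corresponding operator norm on matrices. The letter $c$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in $d,H,K,B,1/\delta$.

**Episodic MDPs.** The state and action sets are finite, and their sizes play no role. At step $h\in[H]$, action $a$ in state $s$ yields a reward and next state $(r,s')\sim P_h(\cdot\mid s,a)$. The MDP is *time-homogeneous* if $P_h$ does not depend on $h$. Rewards are nonnegative. From any state at any step, under any history-dependent policy, the remaining rewards sum to at most one almost surely.

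In episode $k$, an adversary who sees the past picks $s_1^k$. The learner then runs a policy $\pi^k$ and observes $(s_h^k,a_h^k,r_h^k,s_{h+1}^k)_{h\in[H]}$. The regret is
$$\mathcal R^K=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Linear $Q^*/V^*$.** The learner knows $B\ge1$ and features $\phi(s,a),\psi(s)\in\mathbb R^d$ of Euclidean norm at most one, where $d\ge2$. There are unknown vectors $w_h^*,\theta_h^*$ of norm at most $B$ with
$$Q_h^*(s,a)=\phi(s,a)^\top w_h^*,\qquad V_h^*(s)=\psi(s)^\top\theta_h^*.$$

A *hypothesis* is a sequence $f=(w_h,\theta_h)_{h\in[H]}$ of vectors of norm at most $B$ such that $Q_h^f=\phi^\top w_h$ and $V_h^f=\psi^\top\theta_h$ satisfy
$$\max_aQ_h^f(s,a)=V_h^f(s)\in[0,1]\quad\text{for all }s,h.$$
We set $\theta_{H+1}=0$ and denote the true hypothesis by $f^*$. In dimension $D=2d+1$, define
$$u_h(f)=(w_h,\theta_{h+1},1),\qquad u_h^*=u_h(f^*),\qquad x_{k,h}=\big(\phi(s_h^k,a_h^k),\,-\psi(s_{h+1}^k),\,-r_h^k\big).$$
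Then $\|u_h(f)\|_2^2\le3B^2$, $\|x_{k,h}\|_2^2\le3$, and
$$x_{k,h}^\top u_h(f)=Q_h^f(s_h^k,a_h^k)-r_h^k-V_{h+1}^f(s_{h+1}^k).\tag{1}$$

Conditional moments at step $(k,h)$ are taken given everything that precedes its transition. The noise $\epsilon_{k,h}=x_{k,h}^\top u_h^*$ lies in $[-1,1]$ and has conditional mean zero. We denote its conditional variance by $\sigma_{k,h}^2$.

Our benchmark comes from a standard embedding of linear bandits, given in Appendix C.

**Proposition 1.** *Let $d\ge3$, $H\ge2$ and $B\ge\sqrt d$. If $K\ge d^2H$, every learner has $\mathbb E\mathcal R^K\ge\frac{d-2}{16}\sqrt{(H-1)K}$ on some instance. If $K\ge d^2$, every learner has $\mathbb E\mathcal R^K\ge\frac{d-2}{16}\sqrt K$ on some time-homogeneous instance.*

## 3 Variance-Adaptive Regret

We begin with the confidence set. It is fed pairs $(u,x)$, where the parameter $u$ is chosen from the current set before the covariate $x$ is drawn.

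> **Algorithm 1: Ellipsoid($\beta$)**
>
> Initialize $W=I/(6B^2)$ and $M=0$ in $\mathbb R^{D\times D}$. The current confidence set is $\mathcal C=\{v:\|v\|_W\le1\}$.
>
> When fed $(u,x)$ with $u\in\mathcal C$:
> 1. Let $N=M+ux^\top$ and $\alpha=\|N\|_W$.
> 2. If $\alpha\le\beta$, set $M\leftarrow N$. We call this feed *quiet*.
> 3. Otherwise the feed is a *cut*. Let $p,q$ be unit right and left top singular vectors of $N$ for the inner product $\langle\cdot,\cdot\rangle_W$. Let $\Pi$ be the orthogonal projection onto $\{p,q\}^\perp$ for the same inner product. Set
> $$M\leftarrow\Pi N,\qquad W\leftarrow W+(\alpha/\beta)^2\,Wpp^\top W.$$

The next lemma assumes nothing about $x_t$ except in one direction, and its radius has no factor of $d$.

**Lemma 1** (Confidence set). *Let $\iota\ge1$ and $\beta\ge32\iota$. Feed Algorithm 1 a sequence $(u_t,x_t)$, with $u_t$ predictable and $x_t$ adapted to a filtration. Fix $v$ with $\|v\|_2^2\le3B^2$ such that $\epsilon_t=x_t^\top v$ is a martingale difference sequence in $[-1,1]$. With probability at least $1-2e^{-\iota}$, for all $t\ge0$,*
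$$16\sqrt{\iota\sum_{i\le t}\epsilon_i^2}\le\beta\quad\Longrightarrow\quad v\in\mathcal C\text{ after feed }t,\ \text{ and }\ -\sum_{i\le t}\epsilon_i\le\beta/8.$$

Feeding $(0,0)$ changes nothing, so the lemma also covers rounds that are skipped predictably. From now on, let
$$L=\log_2(1+BHK),\qquad J=2DL.$$

Our first learner keeps one ellipsoid per step and selects a new optimistic hypothesis at every state it visits.

> **Algorithm 2: VarQV**
>
> Let $\iota=\ln(5HK/\delta)$ and $\Gamma_0=0$. For $k=1,\dots,K$:
> 1. For each $h$, let $\beta_{k,h}$ be the smallest number of the form $32\iota\cdot2^j$, with $j\ge0$ an integer, that is at least
> $$16\sqrt\iota\,\Big(\sqrt{\textstyle\sum_{i<k}y_{i,h}^2}+\sqrt{2\Gamma_{k-1}}\Big).$$
> If $k=1$ or $\beta_{k,h}>\beta_{k-1,h}$, start a fresh Ellipsoid($\beta_{k,h}$) for step $h$.
> 2. Set $\Gamma_k=16J\sum_h\beta_{k,h}$ and $\mathcal H_k=\{f:u_h(f)\in\mathcal C_h\text{ for all }h\}$, where $\mathcal C_h$ is the current set of step $h$.
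> 3. For $h=1,\dots,H$, let $(f_{k,h},a_h^k)$ maximize $Q_h^f(s_h^k,a)$ over $f\in\mathcal H_k$ and $a$, and call the maximum $v_{k,h}$. Play $a_h^k$ and feed $(u_h(f_{k,h}),x_{k,h})$ to the ellipsoid of step $h$.
> 4. Set $y_{k,h}=v_{k,h}-r_h^k-v_{k,h+1}$ for each $h$, with $v_{k,H+1}=0$.

Ties are broken by a fixed rule. If no hypothesis is feasible, our learners stop feeding and play a fixed policy from then on. By induction, $\beta_{k,h}$ and $\Gamma_k$ are nondecreasing in $k$.

**Theorem 1.** *With probability at least $1-\delta$, VarQV satisfies*
$$\mathcal R^K\le c\,dL\sqrt\iota\,\sum_{h=1}^H\sqrt{\sum_{k=1}^K\sigma_{k,h}^2}+c\,d^2H^2L^2\iota,$$
*and $\sum_{k,h}\sigma_{k,h}^2\le c\big(\sum_kV_1^*(s_1^k)+\iota\big)$. In particular, $\mathcal R^K=\tilde O(d\sqrt{HK}+d^2H^2)$.*

**Why the confidence set controls the regret.** Before the first cut, $M=\sum_tu_tx_t^\top$. At the true parameter, $Mv=\sum_tu_t\epsilon_t$ is a martingale and stays small. Meanwhile $\operatorname{tr}M=\sum_tx_t^\top u_t$ is the total Bellman residual of the parameters played, which bounds the regret of an optimistic learner. A large regret therefore forces a large singular value of $M$, and this reveals a direction in which the truth is small. The instrument $u_t$ is informative whenever the learner is doing badly.

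A cut moves this information from $M$ into $W$. To track it, define the energy
$$\Phi(v)=\beta^2\|v\|_W^2+\|Mv\|_W^2.$$

**Lemma 2.** *Suppose a feed $(u,x)$ changes $(W,M,\Phi)$ into $(W',M',\Phi')$.*

*(i) For every $v$, $\ \Phi'(v)\le\beta^2\|v\|_W^2+\|Mv+(x^\top v)u\|_W^2$.*

*(ii) If $\|M\|_W\le\beta$, then $\|M'\|_{W'}\le\|M'\|_W\le\beta$.*

Part (i) says that the cut itself adds no energy. Projecting out $q$ pays for the growth of $W$. Projecting out $p$ keeps the new norm from amplifying what remains in $M$.

### 3.1 Proof of Theorem 1

We need two more lemmas. The first is deterministic and plays the role that the elliptical potential count lemma plays in [1]. Lemmas 1–4 are proved in Appendix A.

**Lemma 3** (Cut count). *Let $\beta\ge32$. Any sequence of at most $HK$ feeds with $\|x_t\|_2^2\le3$ contains at most $J$ cuts, and*
$$\Big|\sum_{t\text{ quiet}}x_t^\top u_t\Big|\le7J\beta.$$

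For an adapted process $Z_0,Z_1,\dots$ with conditional means $\bar Z_t=\mathbb E_{t-1}Z_t$, define
$$\mathsf{Up}(Z)=\sum_t(\bar Z_t-Z_{t-1})_+,\quad\mathsf{Down}(Z)=\sum_t(Z_{t-1}-\bar Z_t)_+,\quad\mathsf{Var}(Z)=\sum_t\operatorname{Var}_{t-1}(Z_t),$$
where the sums run up to the time under consideration.

**Lemma 4** (Drift bounds variance). *Let $\iota\ge1$ and let $Z$ take values in $[0,\rho]$. With probability at least $1-e^{-\iota}$, at all times,*
$$\mathsf{Var}(Z)+\rho\,\mathsf{Down}(Z)\le8\rho\,\mathsf{Up}(Z)+70\rho^2\iota.$$

**The good event.** A *run* is the lifetime of one ellipsoid. Each ellipsoid is fed once per episode, so every feed is legal. For each step $h$ and each possible starting episode, apply Lemma 1 with $v=u_h^*$, conditionally on the history before that episode. All these conclusions hold together with probability at least $1-2HKe^{-\iota}$, and we assume that they do.

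Define the optimism and the action gap by
$$\omega_{k,h}=v_{k,h}-V_h^*(s_h^k),\qquad g_{k,h}=V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\ge0,$$
with $\omega_{k,H+1}=0$. Expanding the definitions gives
$$y_{k,h}-\epsilon_{k,h}=\omega_{k,h}+g_{k,h}-\omega_{k,h+1}.\tag{2}$$
The hypothesis $f_{k,h}$ is still available at step $h+1$, so $V_{h+1}^{f_{k,h}}(s_{h+1}^k)\le v_{k,h+1}$. By (1),
$$y_{k,h}\le x_{k,h}^\top u_h(f_{k,h})\le1.\tag{3}$$

**The radii are large enough.** We prove by induction on $k$ that
$$16\sqrt{\iota\sum_{i<k}\epsilon_{i,h}^2}\le\beta_{k,h}\quad\text{for all }h.\tag{4}$$
This is trivial for $k=1$. Suppose it holds for episodes $1,\dots,k$. Lemma 1 then gives $f^*\in\mathcal H_i$, and hence $\omega_{i,h}\ge0$, for all $i\le k$.

Consider a run of step $h$ with radius $\beta$, truncated after episode $k$. By (3) and Lemma 3, the sum of $y_{i,h}$ over the run is at most $7J\beta+J$. Applying (4) at the last episode of the run, Lemma 1 shows that the sum of $-\epsilon_{i,h}$ over the run is at most $\beta/8+1$. Together these are at most $8J\beta$.

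Radii at least double between runs, so $\sum_{i\le k}(y_{i,h}-\epsilon_{i,h})\le16J\beta_{k,h}$. Summing (2) over steps $h,\dots,H$ yields
$$\sum_{i\le k}\Big(\omega_{i,h}+\sum_{h'\ge h}g_{i,h'}\Big)\le\Gamma_k\quad\text{for every }h.\tag{5}$$

Both $\omega_{i,h}+g_{i,h}$ and $\omega_{i,h+1}$ lie in $[0,1]$, so the square of their difference is at most their sum. By (2) and (5), $\sum_{i\le k}(y_{i,h}-\epsilon_{i,h})^2\le2\Gamma_k$. The triangle inequality gives
$$\Bigg|\sqrt{\sum_{i\le k}\epsilon_{i,h}^2}-\sqrt{\sum_{i\le k}y_{i,h}^2}\Bigg|\le\sqrt{2\Gamma_k}.\tag{6}$$
The definition of $\beta_{k+1,h}$ now implies (4) for $k+1$. Thus (4)–(6) hold for all $k\le K$.

**The radii are not too large.** Write $\Gamma=\Gamma_K$ and $E_h=\sum_{k}\epsilon_{k,h}^2$. By (6),
$$\beta_{K,h}\le32\iota+32\sqrt\iota\,\big(\sqrt{E_h}+2\sqrt{2\Gamma}\big).$$
Summing over $h$ gives
$$\Gamma\le cJ\Big(H\iota+\sqrt\iota\sum_h\sqrt{E_h}\Big)+cJH\sqrt{\iota\Gamma}.$$
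Since $z\le a+b\sqrt z$ implies $z\le2a+b^2$, we get
$$\Gamma\le cJ\sqrt\iota\sum_h\sqrt{E_h}+cJ^2H^2\iota.$$
By Lemma 7(c) in Appendix D, $E_h\le2\sum_k\sigma_{k,h}^2+\iota$ for all $h$, except with probability $He^{-\iota}$.

**The regret.** The regret of episode $k$ is the expectation of $\sum_hg_{k,h}\in[0,H]$ given $s_1^k$ and the past. Lemma 7(d) and (5) give $\mathcal R^K\le2\Gamma+2H\iota$. Since $J\le cdL$, this proves the first claim.

For the second claim, apply Lemma 4 to
$$Z_{k,h}=\sum_{h'\le h}r_{h'}^k+V_{h+1}^*(s_{h+1}^k)\in[0,1],$$
taken in chronological order and started at zero. Its conditional variance is $\sigma_{k,h}^2$. Its upward drift is zero for $h\ge2$ and at most $V_1^*(s_1^k)$ for $h=1$. The last claim follows by Cauchy–Schwarz over $h$. The total failure probability is at most $(2HK+H+2)e^{-\iota}\le\delta$. ∎

## 4 Horizon-Free Regret

In this section the MDP is time-homogeneous. Then $x_{k,h}^\top u_j^*$ lies in $[-1,1]$ and has conditional mean zero for every $j\in[H]$, not just for $j=h$. Different steps can therefore share an ellipsoid.

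Sharing has a cost. The total variance of $V_{h+1}^*$ at step $h$ is $O(1)$ per episode, but a fixed $V_{j+1}^*$ can have much larger variance at the other steps. A radius that covers the worst case would lose a power of $d$.

We instead let each hypothesis choose which steps share an ellipsoid, subject to a sparsity rule at every time scale. The rule guarantees that the truth always has a grouping with small variance, whatever groupings were used before.

Fix an integer $m\ge1$ and let $b=\lceil d^{2/m}\rceil$.

- For each power of two $n\le H$, *block* $n$ is the real interval $(H+1-2n,\,H+1-n]$. Each step lies in exactly one block.
- For $0\le i\le m$, divide the block into $b^i$ intervals $(z,z+\ell_i]$ of length $\ell_i=n/b^i$. These are its *level-$i$ cells*.
- A *color* of a block is a vector $\chi=(\chi_0,\dots,\chi_{m-1})$ with $\chi_i\in\{0,\dots,i\}$. Each block has its own $m!$ colors.
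- A *coloring* assigns to each step a color of its block. It is *admissible* if, for every color $\chi$ and every $i<m$, the steps of color $\chi$ meet at most $b^{\chi_i}$ level-$i$ cells.

> **Algorithm 3: HomQV**
>
> Let $\iota=\ln(8H\,m!/\delta)$ and $\beta=c_0\big(b\sqrt{m\cdot m!\,K\iota}+\iota\big)$, where $c_0\ge32$ is a sufficiently large absolute constant. Start one Ellipsoid($\beta$) for each color of each block. For $k=1,\dots,K$:
> 1. Choose a hypothesis $f_k$ and an admissible coloring that maximize $V_1^{f_k}(s_1^k)$, subject to $u_h(f_k)$ lying in the ellipsoid of the color of $h$, for every $h$.
> 2. For $h=1,\dots,H$, play greedily for $Q_h^{f_k}$. If no cut has yet occurred in this episode, feed $(u_h(f_k),x_{k,h})$ to the ellipsoid of the color of $h$.

**Theorem 2.** *In a time-homogeneous MDP, with probability at least $1-\delta$, HomQV satisfies*
$$\mathcal R^K\le c\,dL\log_2(2H)\,m!\,\Big(d^{2/m}\sqrt{m\cdot m!\,K\iota}+\iota\Big).$$
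*For $d\ge16$, the choice $m=\lceil\sqrt{\ln d/\ln\ln d}\,\rceil$ gives*
$$\mathcal R^K=\tilde O\Big(d\,e^{c\sqrt{\ln d\,\ln\ln d}}\sqrt K\Big)=\tilde O\big(d^{1+o(1)}\sqrt K\big).$$

### 4.1 Proof of Theorem 2

Extend $V_j^*$ to $j\le0$ by continuing the Bellman recursion, and let $\Delta_j=V_j^*-V_{j+1}^*$ for $j\le H$. We only use horizons of at most $3H$ steps, for which the values lie in $[0,3]$. Since rewards are nonnegative, at every step $(k,h)$ and for every $j\le H$,
$$\mathbb E\big[V_{j+1}^*(s_{h+1}^k)\mid\text{past}\big]\le V_j^*(s_h^k).\tag{7}$$

The following is the total variation bound of [12], adapted to our model. Appendix B gives the short proof.

**Lemma 5.** *We have $\Delta_j\ge0$ for all $j\le H$. If step $j$ is in block $n$, then $\|\Delta_{j'}\|_\infty\le d/n$ for all $j'\le j$.*

Fix a block $n$, a step $j$ in it, and one of its colors $\chi$. Let $S_k$ be the set of steps with color $\chi$ in episode $k$, taken to be empty if the learner has stopped feeding.

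In each level-$m$ cell that meets $S_k$, mark the last element of $S_k$. Let $S_k'$ be the set of marks, and call two consecutive marks $h<h'$ a *link*. Define
$$A_k(j,\chi)=\sum_{k'<k}\ \sum_{\text{links }(h,h')\text{ of }S'_{k'}}\ \sum_{j-(h'-h)<j'\le j}\Delta_{j'}(s_{h+1}^{k'}).$$
This quantity bounds how far $V^*_{j+1}$ can drift upward between marks. We first show that it controls the noise.

**Lemma 6.** *With probability at least $1-5H\,m!\,e^{-\iota}$, the following holds for all $j,\chi,k$. Summing over the feeds of color $\chi$ before episode $k$,*
$$\sum(x^\top u_j^*)^2\le c\,\big(A_k(j,\chi)+K+\iota\big).$$

*Proof.* For $S\subseteq[H]$ and $h\le\max S$, let $\gamma_S(h)=\min\{h'\in S:h'\ge h\}-h$. Define
$$Z_{k,h}=V^*_{j+1-\gamma_{S_k}(h)}(s_{h+1}^k)\quad\text{for }h\le\max S_k,$$
and $Z_{k,h}=0$ otherwise. Define $Z'$ in the same way from $S_k'$. Both processes run in chronological order from zero. They are adapted because $S_k$ is fixed at the start of episode $k$.

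We bound the upward drift of $Z$. At the first step of an episode it is at most 3. After step $\max S_k$ it is zero. For $1\le h<\max S_k$, (7) bounds the conditional mean of $Z_{k,h+1}$ by $V^*_{j-\gamma_{S_k}(h+1)}(s_{h+1}^k)$. There are two cases.

- If $h\notin S_k$, then $\gamma_{S_k}(h)=\gamma_{S_k}(h+1)+1$, and this bound equals $Z_{k,h}$.
- If $h\in S_k$ has successor $h'$ in $S_k$, this bound exceeds $Z_{k,h}$ by $\sum_{j-(h'-h)<j'\le j}\Delta_{j'}(s_{h+1}^k)$.

The gaps $h'-h$ add up to less than $n$ in each episode. By Lemma 5, and by the same case analysis for $Z'$, the sums over episodes before $k$ satisfy
$$\mathsf{Up}(Z)\le(3+d)K,\qquad\mathsf{Up}(Z')\le3K+A_k(j,\chi).$$
Lemma 4 then gives
$$\mathsf{Down}(Z)\le c(dK+\iota),\qquad\mathsf{Var}(Z')\le c\big(A_k(j,\chi)+K+\iota\big).$$

The sets $S_k$ and $S_k'$ have the same maximum, and $0\le\gamma_{S_k'}-\gamma_{S_k}<\ell_m$. By Lemma 5,
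$$0\le Z'-Z\le\ell_m\,d/n\le1/d.$$
Also $\mathsf{Up}(Z'-Z)\le\mathsf{Up}(Z')+\mathsf{Down}(Z)$. A third use of Lemma 4, with $\rho=1/d$, gives $\mathsf{Var}(Z'-Z)\le c(A_k(j,\chi)+K+\iota)$. Therefore
$$\mathsf{Var}(Z)\le2\mathsf{Var}(Z')+2\mathsf{Var}(Z'-Z)\le c\big(A_k(j,\chi)+K+\iota\big).$$

At a step of color $\chi$, the value of $Z$ is $V_{j+1}^*$ of the next state. The conditional variance of $x^\top u_j^*$ is thus at most twice that of $Z$ plus twice that of the reward. The conditional variance of a reward is at most its conditional mean, and by Lemma 7(d) these means sum to at most $2K+2\iota$.

Whether a step is fed is predictable, so Lemma 7(c) converts the bound on conditional variances into the claim. We used four events for each pair $(j,\chi)$ and one for the rewards. ∎

The key step is to find a good coloring for the truth. The argument is deterministic, and the coloring may depend on the whole past.

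**Proposition 2.** *For every $k$ there is an admissible coloring $j\mapsto\chi^*(j)$ such that, for all $j\in[H]$,*
$$A_k(j,\chi^*(j))\le6m\cdot m!\,b^2K.$$

*Proof.* We treat each block $n$ separately. The *level* of a link is the largest $i$ for which its two marks share a level-$i$ cell. Thus $i<m$, and a level-$i$ link has length less than $\ell_i$.

The first mark of a level-$i$ link is the last mark in its level-$(i+1)$ cell. By admissibility, color $\chi$ therefore has at most $b^{\chi_i+1}$ level-$i$ links per episode.

For a level-$i$ cell $I=(z,z+\ell_i]$, let
$$G_I=\sum_{z-\ell_i<j'\le z+\ell_i}\Delta_{j'}.$$
Each $\Delta_{j'}$ appears for at most two cells of level $i$, so $\sum_IG_I\le2V^*_{H+2-3n}\le6$ pointwise. If $j\in I$, a level-$i$ link $(h,h')$ of episode $k'$ contributes at most $G_I(s_{h+1}^{k'})$ to $A_k(j,\chi)$.

For $\nu\in\{0,\dots,i\}$, define the *load* $\lambda(I,\nu)$ as the sum of $G_I(s_{h+1}^{k'})$ over all episodes $k'<k$, all colors $\chi$ with $\chi_i=\nu$, and all their level-$i$ links $(h,h')$. Write $I_i(j)$ for the level-$i$ cell containing $j$. The observations above give
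$$A_k(j,\chi)\le\sum_{i<m}\lambda(I_i(j),\chi_i),\qquad\sum_{I\text{ of level }i}\lambda(I,\nu)\le6K\,m!\,b^{\nu+1}.\tag{8}$$

Let $\tau=6K\,m!\,b^2$. For a cell $I$ of level $i$, let $\nu(I)$ be the largest $\nu\le i$ with $\lambda(I,\nu)\le\tau$. It exists because $\nu=0$ qualifies by (8). Set $\chi^*(j)_i=\nu(I_i(j))$. The first part of (8) gives $A_k(j,\chi^*(j))\le m\tau$.

For admissibility, it suffices to show that at most $b^\nu$ cells of level $i$ have $\nu(I)=\nu$. If $\nu=i$, there are only $b^i$ cells. If $\nu<i$, each such cell has $\lambda(I,\nu+1)>\tau$. By (8), their number is at most $6K\,m!\,b^{\nu+2}/\tau=b^\nu$. ∎

**Completing the proof.** No ellipsoid changes within an episode before the first cut, so every feed is legal. Apply Lemma 1 to each pair $(j,\chi)$ with $v=u_j^*$.

By Lemma 6 and Proposition 2, for $c_0$ large enough, the premise of Lemma 1 holds for $(j,\chi^*(j))$ at the start of episode $k$. Hence $f^*$ with the coloring $\chi^*$ is feasible, and $V_1^{f_k}(s_1^k)\ge V_1^*(s_1^k)$.

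Let $Y_k=\sum_hr_h^k$. Because the learner is greedy for $f_k$, the residuals (1) telescope. In an episode without a cut, the quiet residuals sum to $V_1^{f_k}(s_1^k)-Y_k$. If a cut occurs at step $h_0$, they sum to
$$V_1^{f_k}(s_1^k)-\sum_{h<h_0}r_h^k-V_{h_0}^{f_k}(s_{h_0}^k)\ \ge\ V_1^{f_k}(s_1^k)-Y_k-1.$$
There are at most $m!\log_2(2H)$ ellipsoids. Applying Lemma 3 to each gives
$$\sum_k\big(V_1^*(s_1^k)-Y_k\big)\le m!\log_2(2H)\,(7J\beta+J).$$

By the Azuma–Hoeffding inequality, $\sum_k(Y_k-V_1^{\pi^k}(s_1^k))\le\sqrt{K\iota}$ except with probability $e^{-\iota}$. Adding these bounds and using $b\le2d^{2/m}$ proves the first claim. The total failure probability is at most $8H\,m!\,e^{-\iota}=\delta$.

For the stated choice of $m$, both $d^{2/m}$ and $m!$ are at most $e^{c\sqrt{\ln d\,\ln\ln d}}$, which gives the second claim. ∎

## 5 Conclusion

Linearity of the optimal values is enough for variance-adaptive regret with the minimax leading term $d\sqrt{HK}$. With homogeneous transitions, it is enough for the linear bandit rate up to $d^{o(1)}$ and logarithmic factors.

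Two gaps remain. We do not know whether the additive term in Theorem 1 can be reduced to $d^2H$, which would make the bound tight for every $K$. We also do not know whether the factor $d^{o(1)}$ in Theorem 2 is necessary.

Our results are statistical. An ellipsoid update needs only a singular value decomposition, but maximizing over hypotheses is intractable in general. Some such obstacle is unavoidable: the linear $Q^*/V^*$ model has no polynomial-time learner unless NP = RP [15].

## References

1. Y. Kim, I. Yang, K.-S. Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. NeurIPS 2022.
2. Z. Zhang, J. Yang, X. Ji, S. S. Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. NeurIPS 2021.
3. S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: a structural framework for provable generalization in RL. ICML 2021.
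4. G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT 2021.
5. Z. Chen, C. J. Li, A. Yuan, Q. Gu, M. I. Jordan. A general framework for sample-efficient function approximation in reinforcement learning. arXiv:2209.15634.
6. H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: a model aggregation approach. COLT 2025.
7. H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT 2023.
8. D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS 2022.
9. J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML 2023.
10. A. Agarwal, Y. Jin, T. Zhang. VOQL: towards optimal regret in model-free RL with nonlinear function approximation. COLT 2023.
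11. Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
12. Z. Zhang, J. D. Lee, Y. Chen, S. S. Du. Horizon-free regret for linear Markov decision processes. ICLR 2024.
13. S. J. Bradtke, A. G. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.
14. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
15. D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT 2022.
16. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

# Appendix

## A Proofs for VarQV

### A.1 Proof of Lemma 2

Both claims are immediate for a quiet feed, so consider a cut. For every $v$,
$$\|v\|_{W'}^2=\|v\|_W^2+(\alpha/\beta)^2\langle p,v\rangle_W^2,\qquad\alpha\langle p,v\rangle_W=\langle q,Nv\rangle_W.$$
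The vector $M'v=\Pi Nv$ is $W$-orthogonal to $p$, so $\|M'v\|_{W'}=\|M'v\|_W$. The range of $\Pi$ is also $W$-orthogonal to $q$. Hence
$$\Phi'(v)=\beta^2\|v\|_W^2+\langle q,Nv\rangle_W^2+\|\Pi Nv\|_W^2\le\beta^2\|v\|_W^2+\|Nv\|_W^2,$$
which is (i).

For (ii), $\Pi$ annihilates the top left singular vector of $N$, so $\|\Pi N\|_W$ is at most the second singular value of $N$. Since $N-M$ has rank at most one, that singular value is at most $\|M\|_W\le\beta$. Finally, $\|M'v\|_{W'}=\|M'v\|_W$ and $\|v\|_{W'}\ge\|v\|_W$ give $\|M'\|_{W'}\le\|M'\|_W$. ∎

### A.2 Proof of Lemma 3

Let subscript $t$ denote the state after feed $t$, and let $T\le HK$ be the number of feeds. Lemma 2(i) and $\|u_t\|_{W_{t-1}}\le1$ give, for every $v$,
$$\sqrt{\Phi_t(v)}\le\sqrt{\Phi_{t-1}(v)}+|x_t^\top v|.$$
Also $|x_t^\top v|\le\sqrt{18}\,B\|v\|_{W_0}\le\beta B\|v\|_{W_0}$. It follows that $W_T\preceq(1+BHK)^2W_0$, so $\det W_T\le2^J\det W_0$. A cut multiplies $\det W$ by $1+\alpha^2/\beta^2>2$. There are therefore at most $J$ cuts.

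By Lemma 2(ii) and induction, $\|M_t\|_{W_t}\le\beta$ for all $t$. Eigenvalues are bounded in modulus by any operator norm, so $|\operatorname{tr}M_T|\le D\beta$.

A quiet feed changes $\operatorname{tr}M$ by exactly $x_t^\top u_t$. At a cut, $M'-M=ux^\top-(I-\Pi)N$ has rank at most 3. By Lemma 2(ii) its $W$-norm is at most $2\beta$, so the trace changes by at most $6\beta$. Thus
$$\Big|\sum_{t\text{ quiet}}x_t^\top u_t\Big|\le D\beta+6J\beta\le7J\beta.\qquad∎$$

### A.3 Proof of Lemma 1

Write $\Phi_t=\Phi_t(v)$, so that $\Phi_0\le\beta^2/2$. Let $\kappa_t=\langle u_t,M_{t-1}v\rangle_{W_{t-1}}$. This is predictable and satisfies $|\kappa_t|\le\sqrt{\Phi_{t-1}}$. Lemma 2(i) gives
$$\Phi_t\le\Phi_{t-1}+2\kappa_t\epsilon_t+\epsilon_t^2.$$

Define the martingale differences $\xi_t=\beta^{-1}\kappa_t\epsilon_t\mathbf 1\{\Phi_{t-1}\le\beta^2\}$, which satisfy $|\xi_t|\le|\epsilon_t|$. Apply Lemma 7(a) to $\xi_t$ and to $-\epsilon_t$, with $\lambda=16\iota/\beta\le1/2$. With probability at least $1-2e^{-\iota}$, for all $t$,
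$$\max\Big\{\sum_{i\le t}\xi_i,\ -\sum_{i\le t}\epsilon_i\Big\}\le\frac{16\iota}\beta\sum_{i\le t}\epsilon_i^2+\frac\beta{16}.$$
The premise of the lemma says that $\sum_{i\le t}\epsilon_i^2\le\beta^2/(256\iota)$. Under it, the right side is at most $\beta/8$.

The premise at time $t$ implies the premise at all earlier times. We may therefore assume by induction that $\Phi_i\le\beta^2$ for $i<t$. Then
$$\Phi_t\le\frac{\beta^2}2+2\beta\sum_{i\le t}\xi_i+\sum_{i\le t}\epsilon_i^2\le\beta^2\Big(\frac12+\frac14+\frac1{256}\Big)<\beta^2.$$
In particular $\|v\|_{W_t}\le1$. ∎

### A.4 Proof of Lemma 4

By scaling, assume $\rho=1$. On $[0,1]$, the function $F(z)=(2-z)^2$ has values in $[1,4]$ and slope in $[-4,-2]$. We have $\mathbb E_{t-1}F(Z_t)=F(\bar Z_t)+\operatorname{Var}_{t-1}(Z_t)$ and
$$F(\bar Z_t)\ge F(Z_{t-1})+2(Z_{t-1}-\bar Z_t)_+-4(\bar Z_t-Z_{t-1})_+.$$
Let $\xi_t=\mathbb E_{t-1}F(Z_t)-F(Z_t)$. Summing over $t$ gives
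$$\mathsf{Var}(Z)+2\,\mathsf{Down}(Z)\le4\,\mathsf{Up}(Z)+3+\sum_t\xi_t.$$
Here $|\xi_t|\le3$ and $\mathbb E_{t-1}\xi_t^2\le16\operatorname{Var}_{t-1}(Z_t)$. Lemma 7(b) with $\lambda=1/32$ gives $\sum_t\xi_t\le\mathsf{Var}(Z)/2+32\iota$. Rearranging proves the claim. ∎

## B Proofs for HomQV

**Proof of Lemma 5.** The Bellman optimality operator is monotone and nonexpansive in the sup norm, and $\Delta_H=V_H^*\ge0$. Hence $\Delta_j\ge0$ and $\|\Delta_{j-1}\|_\infty\le\|\Delta_j\|_\infty$ for all $j\le H$.

Choose states $z_1,\dots,z_e$, with $e\le d$, whose features form a basis of maximal volume for the span of $\psi$. By Cramer's rule, every $\psi(s)$ is a combination of these features with coefficients in $[-1,1]$; they form a barycentric spanner [16].

For $j\in[H]$, the function $\Delta_j$ is nonnegative and linear in $\psi$, so $\|\Delta_j\|_\infty\le\sum_i\Delta_j(z_i)$. Therefore
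$$\sum_{j=1}^H\|\Delta_j\|_\infty\le\sum_iV_1^*(z_i)\le d.$$
If $j$ is in block $n$, then $H-j+1\ge n$. Monotonicity of the norms gives $\|\Delta_{j'}\|_\infty\le\|\Delta_j\|_\infty\le d/n$ for all $j'\le j$. ∎

## C Proof of Proposition 1

Let the actions be $\{\pm1\}^{d-2}$, and take three states: *wait*, *arm* and *end*.

- *End* is absorbing and gives no reward.
- At step $h$, action $a$ in *arm* gives a Bernoulli reward with mean $1/2+\mu_h^\top a$ and leads to *end*.
- *Wait* gives no reward. At step $h<H$ it leads to *arm* with probability $1/(H-h)$. Otherwise it leads to itself.

Every episode starts in *wait*. It visits *arm* once, at a uniformly random step among the $n=H-1$ steps $2,\dots,H$. We set $\mu_1=0$. For the homogeneous case, delete *wait*, start in *arm*, use a single vector $\mu$ at all steps, and set $n=1$.

Let $\eta=\sqrt{n/K}/8$ and draw the $n$ unknown vectors independently and uniformly from $\{\pm\eta\}^{d-2}$. Since $K\ge d^2n$, all reward means lie in $[1/4,3/4]$. The features
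$$\phi(\text{wait},a)=\psi(\text{wait})=e_1,\qquad\phi(\text{arm},a)=(0,1,a)/\sqrt d,\qquad\psi(\text{arm})=e_2,$$
with zero features at *end*, realize $Q^*$ and $V^*$ with weights of norm at most $\sqrt d$.

Each of the $n$ bandits is played $K/n$ times in expectation. Flipping one coordinate of one $\mu_h$ therefore changes the law of the interaction by Kullback–Leibler divergence at most
$$\frac Kn\cdot\frac{16}3(2\eta)^2=\frac13.$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Consider the action that $\pi^k$ prescribes in *arm* at step $h$. Each of its coordinates disagrees with the sign of the corresponding coordinate of $\mu_h$ with probability at least $1/4$. Each disagreement costs $2\eta/n$ in regret. Summing over episodes, bandits and coordinates gives average regret at least
$$K(d-2)\eta/2=\frac{d-2}{16}\sqrt{nK}.\qquad∎$$

## D Miscellaneous Lemmas

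We collect the standard martingale inequalities used above.

**Lemma 7.** *Let $\xi_t$ be martingale differences, let $Y_t\in[0,1]$ be adapted, and fix $\lambda,\iota>0$. Each statement below holds with probability at least $1-e^{-\iota}$, simultaneously for all partial sums.*

*(a) If $\lambda|\xi_t|\le1/2$, then $\sum\xi_t\le\lambda\sum\xi_t^2+\iota/\lambda$.*

*(b) If $\lambda|\xi_t|\le1$, then $\sum\xi_t\le\lambda\sum\mathbb E_{t-1}\xi_t^2+\iota/\lambda$.*

*(c) $\sum Y_t\le2\sum\mathbb E_{t-1}Y_t+\iota$.*

*(d) $\sum\mathbb E_{t-1}Y_t\le2\sum Y_t+2\iota$.*

*Proof.* Use, respectively, $e^{z-z^2}\le1+z$ for $|z|\le1/2$, $e^z\le1+z+z^2$ for $|z|\le1$, and $e^y\le1+2y$ and $e^{-y}\le1-y/2$ for $y\in[0,1]$. They show that the exponentials of the partial sums of
$$\lambda\xi_t-\lambda^2\xi_t^2,\qquad\lambda\xi_t-\lambda^2\mathbb E_{t-1}\xi_t^2,\qquad Y_t-2\mathbb E_{t-1}Y_t,\qquad\tfrac12\mathbb E_{t-1}Y_t-Y_t$$
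are supermartingales starting at one. Ville's maximal inequality gives each claim. ∎
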